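\documentclass[fleqn,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}_k}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Nearest matrix with prescribed eigenvalues:\\ a sharp bound for the singular value index}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A$ be a complex $n\times n$ matrix and let $\Lambda$ be a list of $k$ complex numbers, $2\le k\le n$. Under nondegeneracy assumptions, the spectral norm distance from $A$ to the matrices having $\Lambda$ in their spectrum is known to be the maximum of the $k$th smallest singular value of a parametrized block triangular matrix. We prove, without these assumptions, that the distance is one of the $\lfloor k^2/2\rfloor$ smallest singular values of such a block matrix, formed from $\Lambda$ or a sublist. The usual expression in the singular vectors agrees with an optimal perturbation on the span of the blocks of the right singular vector. For distinct eigenvalues and $n\ge k^2+2k$, there is an open set of matrices on which $\lfloor k^2/2\rfloor$ cannot be lowered. We deduce two-sided bounds for every $A$. We also show that the known formula, maximized over sublists, is exact near any matrix in which $\Lambda$ occurs with geometric multiplicities one. A $3\times3$ example disproves a published formula for a triple eigenvalue.
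\end{abstract}

\section{Introduction}

Let $A\in\C^{n\times n}$ and $\lambda\in\C$. Malyshev \cite{malyshev} proved that the spectral norm distance from $A$ to the matrices with multiple eigenvalue $\lambda$ is
\[
\max_{\gamma\ge0}\; s_{2n-1}\left(\begin{bmatrix}A-\lambda I&\gamma I\\0&A-\lambda I\end{bmatrix}\right),
\]
where $s_1\ge s_2\ge\cdots$ are the singular values. Lippert \cite{lippert2} and Gracia \cite{gracia} solved the problem for two distinct eigenvalues. Ikramov and Nazari \cite{in03} considered a triple eigenvalue, and in \cite{in05} they stated the analogous formula for every matrix. Arbitrary multiplicities were treated by Mengi \cite{mengi}, several eigenvalues by Lippert \cite{lippertk}, and pencils by Kressner, Mengi, Naki\'c and Truhar \cite{kmnt}. The formulas in \cite{mengi,kmnt} assume that the maximized singular value is simple and that the blocks of its singular vector are independent. It is suggested in \cite[Section 6]{kmnt} that these assumptions may be unnecessary. On the other hand, as reported in \cite{klk}, Lippert found that the method does not always yield an optimal perturbation for three or more distinct eigenvalues. Kokabifar, Loghmani and Karbassi \cite[Theorem 4.1]{klk} construct an optimal perturbation for $k$ eigenvalues when the maximized singular value is positive and simple and the superdiagonal parameters of the maximizer are nonzero. They leave the other cases open.

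This paper determines which singular values are needed when such assumptions are dropped. Fix $\Lambda=(\lambda_1,\dots,\lambda_k)$ with $2\le k\le n$, repetitions being allowed. Let $\M$ be the set of $n\times n$ matrices whose characteristic polynomial is divisible by $\prod_i(z-\lambda_i)$, and put
\[
\rho=\rho(A)=\rho(A,\Lambda)=\min\{\|\Delta\|: A+\Delta\in\M\},
\]
where $\|\cdot\|$ is the spectral norm. A minimizer $\Delta$ is called \emph{optimal}. For a nonempty set $J\subseteq\{1,\dots,k\}$ with $r$ elements, let $\T_J$ be the set of lower triangular $r\times r$ matrices with diagonal $(\lambda_i)_{i\in J}$. As in \cite{kmnt}, we work with the operator
\[
Q_T(X)=AX-XT,\qquad T\in\T_J,\quad X\in\C^{n\times r},
\]
and the Frobenius inner product. Its matrix is block upper triangular, with diagonal blocks $A-\lambda_iI$ and scalar blocks above them. For $r=k$ it is the matrix $Q_A(\gamma)$ of \cite{klk}. We write $\sigma_j=s_{nr-j+1}$ for its $j$th \emph{smallest} singular value. The known lower bound for $\rho$ is
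\begin{equation}\label{alpha}
\alpha=\max_J\ \max_{T\in\T_J}\ \sigma_{|J|}(Q_T).
\end{equation}
The inner maximum is attained, because $\sigma_r(Q_T)\to0$ as $\|T\|\to\infty$ in $\T_J$ \cite[Section 4 and Appendix A]{kmnt}. Define
\[
m_r=\lceil r^2/2\rceil\quad(1\le r<k),\qquad m_k=\lfloor k^2/2\rfloor ,
\]
so that $r\le m_r\le m_k$.

Theorem \ref{main} shows that for every $A\notin\M$ there are $J$ and $T\in\T_J$ such that
\[
\rho=\sigma_j(Q_T)\qquad\text{with}\qquad r\le j\le m_r ,
\]
and such that, for a corresponding singular pair $(U,V)$, the matrix $-\rho\,UV^\dagger$ agrees with an optimal perturbation on the range of $V$. If $\rank V=k$, this matrix is itself optimal. For $k=2$ we have $m_r=r$, and the classical formulas follow. Theorem \ref{sharp} shows that the index $\lfloor k^2/2\rfloor$ is needed on an open set of matrices, for every list of $k$ distinct numbers and every $n\ge k^2+2k$. Example \ref{ex} shows that the statement of \cite{in05} fails for $n=3$.

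The proof bounds the index of a Lagrangian form by counting constraints, and sharpens the count by a degree argument. Both ideas have a history in optimization and in the study of quadratic maps \cite{arutyunov,agrachev}. The use of semialgebraic geometry to obtain generic nondegeneracy is in the spirit of \cite{dil}. The passage from distinct to repeated eigenvalues by continuity also appears in \cite{kmnt}.

\section{Lower bounds and a test for upper bounds}

We begin with two elementary estimates:
\begin{equation}\label{lip}
\begin{aligned}
|\rho(A,\Lambda)-\rho(A',\Lambda')|&\le\|A-A'\|+\max_i|\lambda_i-\lambda_i'|,\\
\rho(A,\Lambda)&\le\|A\|+\max_i|\lambda_i| .
\end{aligned}
\end{equation}
The first follows by changing the diagonal of a Schur form of a nearest matrix. The second follows by comparing $A$ with $\diag(\lambda_1,\dots,\lambda_k,0,\dots,0)$.

\begin{definition}
Let $\rho>0$ and let $\Delta$ be optimal. A \emph{representation} of $\Delta$ is a triple $(T,U,V)$, where $T\in\T_J$ for some $J$, $\|U\|_F=\|V\|_F=1$, and
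\begin{equation}\label{rep}
AV-VT=\rho U,\qquad A^*U-UT^*=\rho V,\qquad \Delta V=-\rho U .
\end{equation}
The first two equations say that $(U,V)$ is a singular pair of $Q_T$ for $\rho$. The \emph{index} of the representation is the least $j$ with $\sigma_j(Q_T)=\rho$.
\end{definition}

For a representation we have $\|\Delta V\|_F=\|\Delta\|\,\|V\|_F$, and hence $\Delta^*\Delta V=\rho^2V$. With $B=A+\Delta$, it follows that
\begin{equation}\label{conseq}
\Delta^*U=-\rho V,\qquad U^*U=V^*V,\qquad BV=VT,\qquad U^*B=TU^* .
\end{equation}
The identity $U^*U=V^*V$ is the one obtained at a simple maximizer in \cite[Corollary 3.6]{klk}.

We use the classical formula \cite[Chapter VIII]{gantmacher}
\begin{equation}\label{frob}
\dim\{X:BX=XT\}=\sum\min(b,t).
\end{equation}
The sum runs over all pairs formed by a Jordan block of $B$ and a Jordan block of $T$ with the same eigenvalue, and $b,t$ are their sizes. The inequality in the next lemma is the known lower bound $\alpha\le\rho$.

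\begin{lemma}\label{lower}
Let $T\in\T_J$ and $r=|J|$. Then $\sigma_r(Q_T)\le\rho$. If $\sigma_r(Q_T)=\rho>0$, then every optimal perturbation has a representation with this $T$, of index at most $r$.
\end{lemma}
\noindent\textbf{Proof.} Let $\Delta$ be optimal. By (\ref{frob}), the space $\mathcal K=\{X:(A+\Delta)X=XT\}$ has dimension at least $r$. On this space $Q_T(X)=-\Delta X$, which gives the inequality.

In the case of equality, at most $r-1$ singular values are less than $\rho$. Choose a unit $V\in\mathcal K$ orthogonal to their right singular vectors. Then $\rho\le\|Q_T(V)\|_F=\|\Delta V\|_F\le\rho$, so $V$ is a right singular vector for $\rho$. Take $U=Q_T(V)/\rho$. \qquad$\square$

\medskip
For $D=\diag(\lambda_1,\dots,\lambda_k)$, $\varepsilon>0$ and $X\in\C^{n\times k}$, put
\[
P_\varepsilon(X)=\varepsilon^2X^*X-(AX-XD)^*(AX-XD).
\]

\begin{lemma}\label{test}
If $P_\varepsilon(X)\succ0$ for some $X$, then $\rho<\varepsilon$. If $\Delta$ is optimal and $(A+\Delta)X=XD$, then $P_\rho(X)=X^*(\rho^2I-\Delta^*\Delta)X\succeq0$.
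\end{lemma}
\noindent\textbf{Proof.} In the first case $X$ has rank $k$. The matrix $\Delta=-(AX-XD)X^\dagger$ has norm less than $\varepsilon$ and satisfies $(A+\Delta)X=XD$. The second assertion follows by substitution. \qquad$\square$

\section{Properties of the singular vectors associated with the distance}

Throughout this section the $\lambda_i$ are distinct. We regard $\C^{n\times n}$ as a real Euclidean space with inner product $\re\tr(Y^*E)$.

\begin{lemma}\label{grad}
Suppose that $\rho(A)>0$ and that $\rho$ is differentiable at $A$, with gradient $Y$ of rank $r$. Then there are a set $J$ with $|J|=r$, a matrix $T\in\T_J$, and $U,V\in\C^{n\times r}$ of rank $r$ such that $Y=UV^*$ and $(T,U,V)$ represents every optimal perturbation. Moreover, $\|T\|\le\|A\|+\rho$.
\end{lemma}
\noindent\textbf{Proof.} Let $\Delta$ be optimal and $B=A+\Delta$. By (\ref{lip}), the sum of the singular values of $Y$ is at most $1$. Since $\rho(A+t\Delta)\le(1-t)\rho$ for $0\le t\le1$, we have $\re\tr(Y^*\Delta)\le-\rho$. For a reduced singular value decomposition $Y=U_0\Sigma V_0^*$, these inequalities force
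\[
\tr\Sigma=1,\qquad \Delta V_0=-\rho U_0,\qquad \Delta^*U_0=-\rho V_0 .
\]
Put $U=U_0\Sigma^{1/2}$ and $V=V_0\Sigma^{1/2}$.

If $B(t)$ is a smooth curve in $\M$ with $B(0)=B$, then $\rho(B(t)-\Delta)$ has a maximum at $t=0$. Hence $\re\tr(Y^*B'(0))=0$. The curves $e^{tK}Be^{-tK}$, with $K$ arbitrary, give $BVU^*=VU^*B$. As $U$ and $V$ have full column rank, there is a matrix $T$ with $BV=VT$ and $U^*B=TU^*$. Thus (\ref{rep}) holds, and its first equation shows that $T$ does not depend on $\Delta$.

Choose eigenvectors $x_1,\dots,x_k$ of $B$ for $\lambda_1,\dots,\lambda_k$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of their span. The curve $B+tY\Pi$ lies in $\M$, so $\|Y\Pi\|_F=0$. Hence $\ran V$ is a $B$-invariant subspace of that span. It is therefore spanned by the $x_i$ with $i$ in some set $J$, and the eigenvalues of $T$ are the corresponding $\lambda_i$.

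Finally,
\[
T=\Sigma^{-1/2}(V_0^*BV_0)\Sigma^{1/2}=\Sigma^{1/2}(U_0^*BU_0)\Sigma^{-1/2}.
\]
So $T^*T$ is similar to $(U_0^*B^*U_0)(V_0^*BV_0)$, and $\|T\|\le\|B\|\le\|A\|+\rho$. Replacing $(T,U,V)$ by $(W^*TW,UW,VW)$ for a suitable unitary $W$ puts $T$ in $\T_J$. \qquad$\square$

\medskip
The next lemma uses the following standard facts \cite{dries}. Sets defined by first-order formulas in real polynomial inequalities are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic set with empty interior is nowhere dense. A semialgebraic map on an open set is $C^2$ on a dense open subset. In particular, $\rho$ is semialgebraic.

\begin{lemma}\label{generic}
For a dense set of matrices $A$, Lemma \ref{grad} applies and its triple can be chosen so that
\begin{enumerate}
\item[(i)] every Hermitian matrix commuting with $T$ is scalar;
\item[(ii)] some optimal $\Delta$ satisfies $\ker(\rho^2I-\Delta^*\Delta)=\ran V$.
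\end{enumerate}
\end{lemma}
\noindent\textbf{Proof.} Start with any open ball. Since $\M$ is a proper algebraic set, we can pass to a smaller ball on which $\rho$ is positive and $C^2$, the set $J$ is constant, and $T,U,V$ are semialgebraic $C^2$ functions of $A$.

Suppose that (i) fails on an open subset. On a still smaller ball we can then select a $C^1$ orthogonal projection $\Pi\ne0,I$ commuting with $T$. It satisfies
\[
Q_T(V\Pi)=\rho U\Pi,\qquad Q_T^*(U\Pi)=\rho V\Pi,\qquad \|U\Pi\|_F=\|V\Pi\|_F .
\]
Differentiate the first identity as $A$ moves in a direction $E$, and take the real inner product with $U\Pi$. The other two identities cancel the derivatives of $U\Pi$ and $V\Pi$, leaving
\[
\dot\rho\,\|V\Pi\|_F^2=\re\tr(\Pi U^*EV\Pi)-\re\tr(\Pi U^*V\Pi\,\dot T).
\]
By (\ref{conseq}), $\Pi U^*V\Pi$ commutes with $T$. Since $T$ has distinct eigenvalues, this matrix is a polynomial in $T$, and so it is lower triangular. As $\dot T$ is strictly lower triangular, the last trace vanishes. Hence $Y=U\Pi V^*/\|V\Pi\|_F^2$ has rank less than $r$, a contradiction. We may therefore shrink the ball so that (i) holds throughout it.

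The map $A\mapsto Y(A)$ takes values in the manifold of matrices of rank $r$. The normal space of this manifold at $Y$ is
\[
\mathcal N(Y)=\{E:Y^*E=0,\ EY^*=0\}.
\]
The derivative of $A\mapsto Y(A)$ is the Hessian of $\rho$. It is self-adjoint and its range is orthogonal to $\mathcal N(Y)$, so it vanishes on $\mathcal N(Y)$.

Fix $A$ in the ball and $E\in\mathcal N(Y(A))$. Consider the curve $A(t)$ starting at $A$ whose velocity is the orthogonal projection of $E$ onto $\mathcal N(Y(A(t)))$. The gradient $Y$ is constant along this curve, so its velocity is constantly $E$. Since also $\tr(Y^*E)=0$, we obtain
\[
Y(A+tE)=Y(A),\qquad \rho(A+tE)=\rho(A)\qquad\text{for small }t .
\]

Now take an optimal $\Delta$ for $A$ and put $E=\Delta(I-VV^\dagger)$. By (\ref{conseq}), $E\in\mathcal N(Y)$. For small $t>0$, the matrix
\[
\Delta-tE=-\rho UV^\dagger+(1-t)E
\]
is an optimal perturbation of $A+tE$. Its two summands have orthogonal ranges and orthogonal row spaces, and the second has norm less than $\rho$. Thus (i) and (ii) hold at $A+tE$. \qquad$\square$

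\medskip
For the rest of the section, fix $A,T,U,V,\Delta$ as in Lemma \ref{generic}, and put $B=A+\Delta$. Define
\[
q(X)=\rho^2X^*X-Q_T(X)^*Q_T(X),\qquad X\in\C^{n\times r}.
\]
Then $q(V)=0$. Let $L$ be the real derivative of $q$ at $V$.

\begin{lemma}\label{local}
The range of $L$ is the space of traceless Hermitian $r\times r$ matrices. No $X$ sufficiently close to $V$ satisfies $q(X)\succ0$. If $r=k$, no $X$ at all satisfies $q(X)\succ0$.
\end{lemma}
\noindent\textbf{Proof.} For Hermitian $H$, the equations (\ref{rep}) give
\[
\tr(HL(X))=2\rho\re\tr\big[(\rho VH-Q_T^*(UH))^*X\big]
\]
and
\[
\rho VH-Q_T^*(UH)=U(HT^*-T^*H).
\]
So $H$ is orthogonal to the range of $L$ exactly when it commutes with $T$, that is, when it is scalar. This proves the first assertion.

Write $T=S\diag(\lambda_i)_{i\in J}S^{-1}$. If $r=k$, then $S^*q(X)S=P_\rho(XS)$, and Lemma \ref{test} applies.

Let $r<k$. For $j\notin J$, choose an eigenvector $x_j$ of $B$ for $\lambda_j$, and set
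\[
F_j(X)=\rho^2X^*-Q_T(X)^*(A-\lambda_jI).
\]
By (\ref{conseq}),
\[
F_j(V)=-\rho U^*(B-\lambda_jI)=-\rho(T-\lambda_jI)U^* .
\]
This matrix has full row rank and annihilates $x_j$. Hence the orthogonal projection $x_j(X)$ of $x_j$ onto $\ker F_j(X)$ is continuous near $V$, and $x_j(V)=x_j$.

Let $\widetilde X\in\C^{n\times k}$ have the columns of $XS$ in the positions $J$, and the vectors $x_j(X)$ in the other positions. The $(J,j)$ block of $P_\rho(\widetilde X)$ is $S^*F_j(X)x_j(X)=0$, and its $(J,J)$ block is $S^*q(X)S$. At $X=V$, the remaining diagonal block is
\[
\big[x_i^*(\rho^2I-\Delta^*\Delta)x_j\big]_{i,j\notin J}.
\]
It is positive definite by Lemma \ref{generic}(ii), because these eigenvectors are independent modulo $\ran V$. It remains positive definite for $X$ near $V$. For such $X$, the inequality $q(X)\succ0$ would give $P_\rho(\widetilde X)\succ0$, contrary to Lemma \ref{test}. \qquad$\square$

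\begin{lemma}\label{count}
The representation $(T,U,V)$ has index at most $m_r$.
\end{lemma}
\noindent\textbf{Proof.} Let $\mathcal E$ be the span of the right singular vectors of $Q_T$ for singular values less than $\rho$, and let $p$ be its complex dimension. The index is $p+1$, and
\begin{equation}\label{pos}
\tr q(cV+X)=\tr q(X)>0\qquad(c\in\C,\ 0\ne X\in\mathcal E).
\end{equation}

Suppose that $L(X)=0$ for some nonzero $X\in\mathcal E$. By Lemma \ref{local}, there is $X'$ with $q(X)+L(X')=r^{-1}(\tr q(X))I$. Then
\[
q(V+tX+t^2X')=t^2r^{-1}(\tr q(X))I+O(t^3)\succ0
\]
for small $t\neq0$, which is impossible. So $L$ is injective on $\mathcal E$. Comparing real dimensions gives $2p\le r^2-1$, that is, $p+1\le\lceil r^2/2\rceil$.

It remains to exclude the case $r=k$, $2p=k^2-1$. In that case $p\ge1$. Consider the smooth map
\[
[Z]\longmapsto\frac{q(Z)-k^{-1}(\tr q(Z))I}{\|Z\|_F^2}
\]
from the complex projective space of $\C V\oplus\mathcal E$ to the traceless Hermitian matrices. Both spaces have real dimension $2p$. The map vanishes at $[V]$, and its derivative there is the isomorphism $L|_{\mathcal E}$.

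The domain is a closed manifold and the map is not onto, so its degree modulo $2$ is zero \cite[\S4]{milnor}. Therefore $[V]$ is not its only zero. At another zero $[Z]$, the matrix $q(Z)$ is scalar and has positive trace by (\ref{pos}). This contradicts the last assertion of Lemma \ref{local}. \qquad$\square$

\section{Construction of the optimal perturbation from singular vectors}

Now let $\Lambda$ be arbitrary and let $A\notin\M$. Choose lists $\Lambda_l\to\Lambda$ with distinct entries. Choose matrices $A_l\to A$ to which Lemma \ref{generic} applies for $\Lambda_l$. By (\ref{lip}), the distances $\rho_l=\rho(A_l,\Lambda_l)$ tend to $\rho$.

Let $\Delta_l$ and $(T_l,U_l,V_l)$ be the perturbations and representations of the previous section. They are bounded, since $\|T_l\|\le\|A_l\|+\rho_l$. Along a subsequence, the set $J$ is constant and these matrices converge to limits $\Delta$ and $(T,U,V)$.

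Divisibility of monic polynomials is preserved in the limit. Hence $A+\Delta\in\M$, and $\Delta$ is optimal. The equations (\ref{rep}) also pass to the limit. So does the conclusion of Lemma \ref{count}, which gives $\sigma_{m_r}(Q_T)\ge\rho$. Together with $\sigma_r(Q_T)\le\rho$, this shows that $\rho=\sigma_j(Q_T)$ for some $j$ between $r$ and $m_r$.

Finally, $-\rho UV^\dagger=\Delta VV^\dagger$. This matrix has norm at most $\rho$ and satisfies $(A-\rho UV^\dagger)V=VT$. If $\rank V=k$, it is therefore optimal. We have proved the main theorem.

\begin{theorem}\label{main}
Let $2\le k\le n$, $\Lambda\in\C^k$ and $A\in\C^{n\times n}\setminus\M$. There are an optimal perturbation $\Delta$, a set $J$ with $r\ge1$ elements, and a matrix $T\in\T_J$ with $\|T\|\le\|A\|+\rho$, such that
\[
\rho=\sigma_j(Q_T)\qquad\text{for some }j\text{ with}\qquad r\le j\le m_r\le\lfloor k^2/2\rfloor .
\]
This singular value has a singular pair $(U,V)$ with $U^*U=V^*V$ and $\Delta V=-\rho U$. Thus $\Delta$ agrees with $-\rho UV^\dagger$ on $\ran V$. If $\rank V=k$, then $-\rho UV^\dagger$ is itself optimal.
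\end{theorem}

\begin{corollary}\label{two}
For every $A$ and $\Lambda$, with $R=2\|A\|+\max_i|\lambda_i|$,
\[
\max_J\ \max_{T\in\T_J}\sigma_{|J|}(Q_T)\ \le\ \rho\ \le\ \max_J\ \max_{T\in\T_J,\ \|T\|\le R}\sigma_{m_{|J|}}(Q_T).
\]
In particular, $\rho=\alpha$ when $k=2$.
\end{corollary}
\noindent\textbf{Proof.} Combine Lemma \ref{lower}, Theorem \ref{main} and (\ref{lip}). \qquad$\square$

\begin{remark}
Conversely, take $r=k$ and any singular pair $(U,V)$ of $Q_T$, for any singular value $\sigma$, with $U^*U=V^*V$ and $\rank V=k$. Then $-\sigma UV^\dagger$ has norm $\sigma$ and moves $A$ into $\M$. If $\sigma=\sigma_k(Q_T)$, it is optimal by Lemma \ref{lower}. This is the construction of \cite{klk}, whose two assumptions serve to produce such a pair. The theorem of \cite{klk} thus concerns the case $j=r=k$ of Theorem \ref{main}.
\end{remark}

\section{Sharpness of the bound on the index}

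We first construct a model problem and then realize it by resolvents. Given $K_1,\dots,K_k\in\C^{k\times k}$ and $a=[a_1,\dots,a_k]\in\C^{k\times k}$, write
\[
b=[K_1a_1,\dots,K_ka_k],\qquad g(a)=a^*b+b^*a .
\]
The standard basis of $\C^k$ is $e_1,\dots,e_k$, and $\one=\sum_je_j$.

\begin{lemma}\label{model}
There are matrices $K_j$ with $K_je_j=0$ and $\|K_j\|<1$, and a matrix $G_0\succ0$, with the following properties.
\begin{enumerate}
\item[(i)] If $a$ has nonzero columns and $g(a)\succeq0$, then $a$ is diagonal.
\item[(ii)] If $0\ne G\succeq0$ and $a=I$ is a critical point of $\tr(Gg(a))$, then $G$ is a positive multiple of $G_0$.
\item[(iii)] The Hermitian form $\tr(G_0g(a))$ is positive definite on a subspace of complex dimension $\lfloor k^2/2\rfloor-1$.
\end{enumerate}
\end{lemma}
\noindent\textbf{Proof.} The three properties survive multiplication of all the $K_j$ by a positive constant, so we may ignore the condition $\|K_j\|<1$.

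Choose a basis $\xi_1,\dots,\xi_{k-2}$ of real vectors for the space $\{z:z_1=0,\ \one^Tz=0\}$. Define the complex subspaces
\[
\begin{aligned}
\mathcal F_1&=\operatorname{span}\{\xi_{2l-1}+\mathrm i\,\xi_{2l}:1\le l\le\lfloor k/2\rfloor-1\},\\
\mathcal F_j&=\operatorname{span}\{e_1,\dots,e_{j-1}\}\qquad(j\ge2).
\end{aligned}
\]
Every nonzero vector of $\mathcal F_1$ has nonzero real part. Put $\eta_1=-1/(2k)$ and $\eta_j=1$ for $j\ge2$.

Let $M>0$ and $0<\delta<1$ be parameters. Let $R_j$ be the Hermitian operator on $e_j^\perp$ that equals $\eta_j$ on $\mathcal F_j$ and $-M$ on the orthogonal complement of $\mathcal F_j$ in $e_j^\perp$. Let $H_j$ equal $R_j^{-1}$ on $e_j^\perp$, with $H_je_j=0$. Define
\[
K_j=(I-\delta e_j\one^T)H_j,\qquad G_0=(1-\delta)I+\delta\one\one^T .
\]
Each column can be written uniquely as $a_j=f_je_j+R_jy_j$ with $y_j\in e_j^\perp$. Then
\begin{equation}\label{bj}
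b_j=y_j-\delta(\one^Ty_j)e_j,\qquad e_j^TG_0b_j=0 .
\end{equation}
For a matrix $y=[y_1,\dots,y_k]$ with zero diagonal, put $\phi_j(y)=y_j^*R_jy_j$ and $d_j(y)=\re\one^Ty_j$.

\medskip
\emph{Step 1: choice of $M$.} We claim that for large $M$ there are no $\theta\in[0,1]$ and skew-Hermitian $y$, with zero diagonal and $\|y\|_F=1$, such that
\begin{equation}\label{bad}
\sum_j\phi_j(y)\ge0,\qquad (1-\theta)\phi_j(y)\ge\theta d_j(y)\quad(j=1,\dots,k).
\end{equation}
Otherwise, take solutions for a sequence $M\to\infty$. With $\Pi_j$ the orthogonal projection onto $\mathcal F_j$, we have
\[
\phi_j(y)=\eta_j\|\Pi_jy_j\|^2-M\|y_j-\Pi_jy_j\|^2 .
\]
The first inequality of (\ref{bad}) gives $M\sum_j\|y_j-\Pi_jy_j\|^2\le1$. Hence a limit point $(\theta,y)$ satisfies
\[
y_j\in\mathcal F_j,\qquad (1-\theta)\eta_j\|y_j\|^2\ge\theta d_j(y).
\]
Since $y$ is skew-Hermitian, it has the form $ze_1^T-e_1z^*$ with $0\ne z\in\mathcal F_1$. Thus $d_1=0$, and $d_j=-\re z_j$ for $j\ge2$. The inequality for $j=1$ forces $\theta=1$. The others then give $\re z_j\ge0$. As $\one^Tz=0$, we get $\re z=0$, a contradiction.

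Fix such an $M$ from now on.

\medskip
\emph{Step 2: property (i).} First consider $\delta=0$, where $g_{ij}=a_i^*(H_i+H_j)a_j$. Let $a$ have nonzero columns and satisfy $g(a)\succeq0$. Suppose inductively that $a_i\in\C e_i$ for all $i<j$. For these $i$ we have $g_{ii}=0$, and hence $g_{ij}=0$. Since $H_je_i=e_i$, the first $j-1$ entries of $a_j$ vanish. The matrix $H_j$ annihilates $e_j$ and is negative definite on the span of $e_{j+1},\dots,e_k$. So $g_{jj}\ge0$ forces $a_j\in\C e_j$. This proves (i) for $\delta=0$.

Suppose that (i) fails along a sequence $\delta\to0^+$. Normalize the columns of the offending matrices. By the case $\delta=0$, every limit point is diagonal. After rescaling the columns we may therefore write $a=I+w$, where $w_j=R_jy_j$ and $0\ne y\to0$. Then $g=b+b^*+w^*b+b^*w$, and (\ref{bj}) gives
\[
\begin{aligned}
0&\le\tr(G_0g)=2\sum_j\phi_j(y)+O(\delta\|y\|_F^2),\\
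0&\le\tfrac12g_{jj}=\phi_j(y)-\delta d_j(y).
\end{aligned}
\]
Since $g\succeq0$, we also have $\|g\|\le\tr(G_0g)/(1-\delta)=O(\|y\|_F^2)$. It follows that $y+y^*=o(\|y\|_F)$. Any limit point of the pair
\[
\theta=\frac{\delta}{\delta+\|y\|_F},\qquad \frac{y}{\|y\|_F}
\]
is then a solution of (\ref{bad}), contrary to Step 1. So (i) holds for all small $\delta>0$.

\medskip
\emph{Step 3: property (ii).} The derivative of $\tr(Gg(a))$ at $I$, in the direction $\dot a$, is $2\re\sum_je_j^TGK_j\dot a_j$. By (\ref{bj}), $\ran K_j=(G_0e_j)^\perp$. So the derivative vanishes only if $Ge_j=c_jG_0e_j$ for every $j$, where $c_j=G_{jj}\geq0$. For $i\ne j$ this gives $\delta c_j=G_{ij}=\overline{G_{ji}}=\delta c_i$. Hence all the $c_j$ are equal.

\medskip
\emph{Step 4: property (iii).} Let $y_j\in\mathcal F_j$, write $z=y_1$, and take
\[
a=\tfrac2k\diag(z)+\delta[R_1y_1,\dots,R_ky_k].
\]
These matrices form a subspace of dimension
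\[
\lfloor k/2\rfloor-1+\binom k2=\lfloor k^2/2\rfloor-1 .
\]
Write $y_{ij}$ for the $i$th entry of $y_j$. Applying (\ref{bj}) with $\delta y$ in place of $y$, we find that as $\delta\to0$,
\[
\begin{aligned}
\frac{\tr(G_0g(a))}{2\delta^2}&\longrightarrow\frac2k\re\sum_{i\ne j}(\bar z_i-\bar z_j)y_{ij}+\sum_j\eta_j\|y_j\|^2\\
&=\frac{\|z\|^2}{2k}+\sum_{i<j}\Big|y_{ij}+\frac{z_i-z_j}{k}\Big|^2 .
\end{aligned}
\]
Here we used $z_1=0$ and $\sum_{i<j}|z_i-z_j|^2=k\|z\|^2$. The limit is a positive definite form in $y$, so (iii) holds for all small $\delta>0$. \qquad$\square$

\medskip
We now pass from the model to matrices.

\begin{theorem}\label{sharp}
Let $k\ge2$, let $\lambda_1,\dots,\lambda_k$ be distinct, and let $n\ge k^2+2k$. There is a nonempty open set of matrices $A\in\C^{n\times n}\setminus\M$ for which every representation of every optimal perturbation has $|J|=\rank V=k$ and index at least $\lfloor k^2/2\rfloor$. If $k\ge3$, then $\alpha<\rho$ on this set.
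\end{theorem}
\noindent\textbf{Proof.} Take the $K_j$ from Lemma \ref{model}, and put $\Phi_j=(I+K_j)(I-K_j)^{-1}$. Let $\Psi_j$ be the $n\times n$ matrix with $\Phi_j$ in its upper right corner and zeros elsewhere. For $\tau>0$, let $\mathcal O_\tau$ be the set of matrices $A$ with no eigenvalue in $\Lambda$ such that, for some $c>0$,
\[
\|c(A-\lambda_jI)^{-1}-\Psi_j\|<\tau\qquad(j=1,\dots,k).
\]
This set is open.

To see that it is nonempty, choose distinct numbers $\mu,\mu_1,\dots,\mu_k$ outside $\Lambda$. Let $N=\diag(\mu_1I_k,\dots,\mu_kI_k,\mu I_{n-k^2-2k})$ and
\[
A_t=\begin{bmatrix}\mu I_k&tC&0\\0&N&tC'\\0&0&\mu I_k\end{bmatrix},\qquad
\begin{aligned}C&=[C_1,\dots,C_k,0],\\ C'&=[I_k,\dots,I_k,0]^T.\end{aligned}
\]
The upper right block of $(A_t-\lambda_jI)^{-1}$ is
\[
\frac{t^2}{(\mu-\lambda_j)^2}\sum_{l=1}^k\frac{C_l}{\mu_l-\lambda_j},
\]
and the other blocks are $O(t)$. Since a Cauchy matrix is invertible, we can choose the $C_l$ so that this block is $t^2\Phi_j$ for every $j$. Then $A_t\in\mathcal O_\tau$ for large $t$.

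We show that $\mathcal O_\tau$ has the required property for small $\tau$. Otherwise there is a sequence of pairs $(A,c)$ with $c(A-\lambda_jI)^{-1}\to\Psi_j$, each having an optimal $\Delta$ with a representation $(T,U,V)$ that violates the first assertion. We suppress the sequence index and pass to subsequences as needed.

For $u\in\C^{n\times k}$, let $X(u)$ have the columns $(A-\lambda_jI)^{-1}u_j$. Let $u'$ consist of the first $n-k$ rows of $u$. The last $k$ rows can be written uniquely as $a-b$, with $b_j=K_ja_j$. Since $AX(u)-X(u)D=u$, the maps $u\mapsto P_{c\varepsilon}(X(u))$ converge, locally uniformly in $(\varepsilon,u)$, to
\[
h_\varepsilon(u)=\varepsilon^2(a+b)^*(a+b)-(a-b)^*(a-b)-u'^*u' .
\]
In particular, $h_1(u)=2g(a)-u'^*u'$. At the point $u^0$ given by $a=I$ and $u'=0$, we have $h_\varepsilon(u^0)=(\varepsilon^2-1)I$. By Lemma \ref{test}, we may therefore assume that $\rho/c\to\varepsilon\le1$.

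Write $T=S\diag(\lambda_i)_{i\in J}S^{-1}$. Each column of $VS$ is zero or an eigenvector of $A+\Delta$. So there are a matrix $X\in\C^{n\times k}$ with nonzero columns and a matrix $W\in\C^{k\times r}$ such that
\[
(A+\Delta)X=XD,\qquad V=XW,\qquad DW=WT .
\]
Scale the columns so that $X=X(u)$ with $\|u_j\|=1$.

By Lemma \ref{test}, the limit of $u$ satisfies $h_1\succeq h_\varepsilon\succeq0$. In this limit no $a_j$ vanishes, since otherwise the $j$th diagonal entry of $h_1$ would be $-1$. Lemma \ref{model}(i) now shows that $a$ is diagonal. Hence $b=0$, $u'=0$ and $\varepsilon=1$. After adjusting the phases of the columns, $u\to u^0$.

For every $Z\in\C^{n\times k}$,
\begin{equation}\label{pull}
\tr\big(WW^*P_\rho(Z)\big)=\rho^2\|ZW\|_F^2-\|Q_T(ZW)\|_F^2 .
\end{equation}
The point $Z=X$ is critical for this form, because $XW=V$ is a right singular vector for $\rho$. Let $G$ be a limit of $WW^*/\tr(WW^*)$. Then $u^0$ is a critical point of $\tr(Gh_1)$. By Lemma \ref{model}(ii), $G$ is a positive multiple of $G_0$.

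It follows that $W$ eventually has rank $k$, so that $r=\rank V=k$. By Lemma \ref{model}(iii), the form (\ref{pull}) is eventually positive definite on a subspace of dimension $\lfloor k^2/2\rfloor-1$. So $Q_T$ has at least that many singular values less than $\rho$. This contradicts the choice of the representations.

Finally, if $\alpha=\rho$, then Lemma \ref{lower} gives a representation of index at most $k$. For $k\ge3$ this is impossible, since $k<\lfloor k^2/2\rfloor$. \qquad$\square$

\section{Conclusion}

For every $A\notin\M$, some optimal perturbation is represented by one of the $\lfloor k^2/2\rfloor$ smallest singular values of a matrix $Q_T$. No smaller number works for all matrices. The bound equals $k$ only for $k=2$, so the failure of (\ref{alpha}) on open sets begins at $k=3$.

The result has limits. When $\rank V<k$, Theorem \ref{main} describes the optimal perturbation only on $\ran V$, and we give no formula for the part that places the remaining eigenvalues. The theorem bounds $T$ and the index, but it is not an algorithm for finding $T$. Sharpness is proved for the index $m_k$. It is not claimed for the numbers $m_r$ with $r<k$, or for the upper bound in Corollary \ref{two}.

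\section{Applications and an example}

\textbf{Backward errors of computed eigenvalues.} If $\Lambda$ approximates part of the spectrum of $A$, then $\rho$ is its joint backward error. The next result needs no assumption on a maximizer, and it allows Jordan blocks of any size.

\begin{corollary}\label{near}
Suppose that $\rho(A_0,\Lambda_0)=0$ and that each entry of $\Lambda_0$ has geometric multiplicity one as an eigenvalue of $A_0$. Then $\rho=\alpha$ for all $(A,\Lambda)$ in a neighbourhood of $(A_0,\Lambda_0)$.
\end{corollary}
\noindent\textbf{Proof.} Suppose that $\alpha<\rho$ along a sequence tending to $(A_0,\Lambda_0)$. The index $j$ in Theorem \ref{main} then exceeds $r$. So there are bounded matrices $T$ with $\sigma_{r+1}(Q_T)\le\rho\to0$. Pass to a subsequence with constant $J$ and $T\to T_0$. The equation $A_0X=XT_0$ then has at least $r+1$ independent solutions. But $A_0$ has only one Jordan block for each eigenvalue of $T_0$, so the sum in (\ref{frob}) is at most $r$. \qquad$\square$

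\medskip
\textbf{The distance to a triple eigenvalue.} For $\Lambda=(0,0,0)$, it is stated in \cite{in05} that $\rho=\max_Ts_{3n-2}(Q_T)$ for every $A$, where $T$ ranges over the strictly triangular $3\times3$ matrices. This would imply $\rho=\alpha$.

\begin{example}\label{ex}
Let $\Lambda=(0,0,0)$ and
\[
A=\begin{bmatrix}3&-1&M\\4&5&-1\\0&4&3\end{bmatrix},\qquad
\Delta_0=-\begin{bmatrix}3&-4&0\\4&3&0\\0&0&5\end{bmatrix}.
\]
We show that $\alpha<\rho$ for all sufficiently large real $M$.

The matrix $A+\Delta_0$ is nilpotent and $\tr A\neq0$, so $0<\rho\le5$. Write $X^\sharp$ for the reflection of $X$ in its antidiagonal. This operation reverses products and preserves singular values, nilpotency and Hermitian symmetry. Since $A^\sharp=A$, it maps optimal perturbations to optimal perturbations.

Suppose that $\alpha=\rho$ along a sequence $M\to\infty$. Let $\Delta$ be optimal, and write $B=A+\Delta=ME_{13}+C$, where the $E_{ij}$ are the matrix units and $C$ is bounded. The sum of the principal $2\times2$ minors of $B$ and its determinant both vanish. Hence
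\[
MC_{31}=O(1),\qquad M(C_{21}C_{32}-C_{22}C_{31})=O(1),
\]
and so $C_{21}C_{32}\to0$. Pass to a subsequence and replace $\Delta$ by $\Delta^\sharp$ if necessary. We may then assume that $\Delta$ converges to a matrix of norm at most $5$, with $(2,1)$ entry $-4$ and trace $-11$.

The diagonal entries of this limit have moduli at most $3,3,5$, so they equal $-3,-3,-5$. Its first column, second row, third row and third column then have length $5$, which determines its zero entries. Its first column must also be orthogonal to its second. Hence the limit is $\Delta_0$, and
\begin{equation}\label{lim}
B/M\to E_{13},\qquad B^2/M\to4E_{12}-2E_{13}.
\end{equation}
In particular, $B$ is eventually nonderogatory.

By Lemma \ref{lower}, $\Delta$ and $\Delta^\sharp$ have representations $(T,U,V)$ and $(T,U',V')$ with the same $T$. By (\ref{rep}) and (\ref{conseq}), the matrix $Z=VU^*$ commutes with $B$, its singular values sum to $1$, and $\Delta Z$ is Hermitian. The matrix $(V'U'^*)^\sharp$ has the same three properties.

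A matrix with these properties is a combination of $I$, $B$ and $B^2$. By (\ref{lim}), each limit point of such matrices has the form
\[
Z_\infty=c_0I+c_1E_{12}+c_2E_{13}\ne0,\qquad \Delta_0Z_\infty\ \text{Hermitian}.
\]
If $c_0=0$, then $\Delta_0Z_\infty=-(3,4,0)^T(0,c_1,c_2)$, which is Hermitian only if $c_1=c_2=0$. So $Z_\infty$ is invertible. It follows that eventually $r=3$, and that $V$ and $V'$ have bounded inverses.

The matrices $V'V^{-1}$ therefore have an invertible limit point $S$. They conjugate $B$ to $B^\sharp$, so (\ref{lim}) gives
\[
SE_{13}S^{-1}=E_{13},\qquad SE_{12}S^{-1}=E_{23}.
\]
This is impossible, because $E_{13}$ and $E_{12}$ have the same range, whereas $E_{13}$ and $E_{23}$ do not.
\end{example}

Both $\alpha$ and $\rho$ are continuous in $A$, so the strict inequality persists on an open set of $3\times3$ matrices. There Theorem \ref{main} shows that the distance is the fourth smallest singular value of some $Q_T$ with $r=3$. Since $A/M\to E_{13}$, the example also shows that the hypothesis on geometric multiplicities in Corollary \ref{near} cannot be omitted.

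\end{document}
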